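# Sampling 3-colourings of the square grid in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proper 3-colourings of the $n\times n$ grid are a standard example of path coupling with coefficient of contraction $\beta=1$. The model is critical, and reversible single-site chains need $n^{4-o(1)}$ steps to relax. We show that the identity responsible for $\beta=1$ can be used to avoid this slowdown, because it allows a whole block of the height function to be driven steadily up or down. Combining such moves at all scales, we sample a uniform 3-colouring of the grid with free boundary in expected time $n^{2+o(1)}$, with inverse polynomial error in total variation. The same bound holds for height functions which are fixed to zero on any non-empty set of even vertices. This includes square ice with flat boundary conditions.

*Key words:* Markov chain Monte Carlo, path coupling, colourings, square ice, critical slowing down

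## 1 Introduction

A coupling of a Markov chain is *non-expansive* if it does not increase the expected distance between two copies of the chain. Such couplings are the basis of several sampling algorithms for planar lattice structures. Luby, Randall and Sinclair [16] constructed one for 3-colourings of grid regions with fixed boundary, by adding "tower" moves to the Glauber dynamics. Randall and Tetali [20] deduced rapid mixing of the Glauber dynamics itself, and Goldberg, Martin and Paterson [12] treated rectangles with free boundary. Bordewich and Dyer [4] then showed how to dispense with the variance estimates in such arguments. On the $n\times n$ grid their bounds are $O(n^8)$ steps with tower moves and $O(n^{12})$ steps without. Another polynomial time algorithm follows from [18]. See [19] for a recent account of grid colourings.

No improvement in the analysis of single-site chains can bring these bounds near the size $n^2$ of the output. The model is critical [9], and its large scale fluctuations relax diffusively, which costs about $n^4$ steps. This is known as *critical slowing down*. The same exponent governs the related chains on lozenge tilings [1,25]. Experiments indicate that certain cluster algorithms for 3-colourings have essentially no critical slowing down [2,11,24], but we know of no proof. Indeed, we know of no earlier sampler for this model with a proven running time of $o(n^4)$. For comparison, near-linear time sampling was recently obtained for the Ising model at the tree uniqueness threshold [17].

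We give a sampler which runs in time $n^{2+o(1)}$, for free or flat boundary conditions. It follows the plan of multigrid Monte Carlo [13], which updates a real valued field by adding smooth bumps of all sizes, and which is known to remove critical slowing down for Gaussian fields. We cannot add a smooth bump to a colouring. However, the tower coupling is non-expansive because upward and downward moves are exactly balanced in every state. Hence we can use upward moves only, at smoothly varying rates, and hardly disturb the stationary distribution. This supplies the missing operation. Non-expansion also supplies the analysis, through a second order inequality for the tower chain.

Several ingredients have a history. One-directional dynamics which preserve the laws of random surfaces appear in [5,22]. Adding a direction variable to a chain is the method of lifting [8,23], recently applied to discrete height models in [21]. The use of second order estimates to analyse lifts is familiar for diffusions [10]. Our inequality is a discrete Bochner inequality in the spirit of [6,14], and its proof uses the weighted cells of Jost and Münch [15].

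Section 2 fixes notation and states the results, and Section 3 explains the idea on a cycle. In Section 4 we construct the multiscale chain and show that it converges quickly from a warm start. Section 5 removes the need for a warm start.

## 2 Background and results

### 2.1 A review of height functions and path coupling

Let $n\ge3$, and let $V=\{0,\dots,n-1\}^2$ be the grid graph, with graph distance $|u-v|$. A vertex is *even* if the sum of its coordinates is even. A *height function* is a map $h:V\to\mathbb Z$ which is even at even vertices and changes by $\pm1$ along every edge. Let $S$ be a non-empty set of even vertices, which we call *pins*. We write $\Omega_S$ for the set of height functions which vanish on $S$, and $\pi_S$ for the uniform distribution on $\Omega_S$.

If $S$ is a single vertex, reduction modulo 3 is a bijection from $\Omega_S$ to the proper 3-colourings which give that vertex colour 0. Adding a random element of $\mathbb Z_3$ to all colours then gives a uniform colouring with free boundary. More generally, if $S$ is connected by diagonal steps, then $\Omega_S$ corresponds to the colourings in which all of $S$ has colour 0. Taking $S$ to be a diagonal circuit gives square ice with flat boundary in the enclosed region.

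We use path coupling [7] in the following form, which is the case $\delta=1$ of [4, Theorem 7].

**Theorem 1** (Bordewich and Dyer). *Let $P$ be the transition matrix of a Markov chain on the vertices of a finite connected graph of diameter $D$. Let $p$ be the least value of $P(x,y)$ over adjacent $x,y$. Suppose that $p>0$, and that for all adjacent $x,y$ the distributions $P(x,\cdot)$ and $P(y,\cdot)$ can be coupled with expected graph distance at most 1. Then $(P+pI)/(1+p)$ has mixing time $\tau(\varepsilon)\le\lceil e(1+p)D^2/p\rceil\lceil\log\varepsilon^{-1}\rceil$.*

### 2.2 Our results

Throughout, $C$ denotes an absolute constant, whose value may change. Running times count arithmetic operations, and draws of uniform or exponential random variables, at unit cost.

**Theorem 2.** *There is an algorithm which, given $n\ge3$, a non-empty set $S$ of even vertices and $\varepsilon\in(0,\frac12)$, outputs an element of $\Omega_S$ whose distribution is within total variation distance $\varepsilon$ of $\pi_S$. Its expected running time is at most*
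$$n^2\exp\big(C\sqrt{\ell\log\ell}\,\big),\qquad \ell=\log(n/\varepsilon).$$
*In particular, for any fixed $c>0$, a uniform proper 3-colouring of the $n\times n$ grid with free boundary can be sampled with error $n^{-c}$ in expected time $n^{2+o(1)}$.*

The algorithm is built from the following chain.

**Theorem 3.** *For $n$ and $S$ as above and any integer $m\ge16\log n$, there is a continuous time Markov chain $\mathcal M_{S,m}$ on $\Omega_S$, reversible with respect to $\pi_S$, such that*

(i) *one unit of time can be simulated with $O(n^2m^6)$ operations in expectation;*

(ii) *its semigroup $H_t$ satisfies, for all $f:\Omega_S\to\mathbb R$ and $t\ge0$,*
$$\operatorname{Var}(H_tf)\le e^{-t/\Lambda}\operatorname{Var}(f)+n^Ce^{-m/30}\|f\|_\infty^2,\qquad \Lambda=\exp\big(C\sqrt{m\log m}\,\big).$$

When $m$ is a large multiple of $\log n$, part (ii) gives convergence in time $n^{o(1)}$ from any distribution with polynomially bounded density. It does not bound the mixing time from the worst initial state, and we will not need such a bound.

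## 3 An illustrative example

Consider simple random walk on the cycle $\mathbb Z_n$, which is also the motivating example in [4]. The coupling which moves both copies in the same direction has $\beta=1$, and the lazy walk needs order $n^2$ steps to mix.

The uniform distribution is preserved by clockwise moves alone, so we may proceed differently. Choose a direction at random, and move in that direction at rate 1 for an exponential time of mean $n$. This operation is reversible, and its non-trivial eigenvalues are
$$\operatorname{Re}\frac1{1+n(1-e^{2\pi ij/n})}\qquad(0<j<n).$$
They are at most $\frac14$, so we now mix in $O(n)$ steps.

For height functions the two directions are "up" and "down". We will run the tower moves in one direction only, at rates proportional to a tent function $\varphi$ of width $r$. In unit time, with about $r^2$ operations, this shifts the surface by a multiple of $\varphi$ of order one. Since $\varphi$ is not constant, the upward and downward rates no longer balance exactly, and we must sometimes reverse direction to compensate. The mean square imbalance turns out to be controlled by $\sum_{x\sim y}(\varphi(x)-\varphi(y))^2$. In two dimensions this is bounded independently of $r$, so few reversals are needed at any scale.

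## 4 Main Theorem

We now prove Theorem 3. Fix $n,S,m$, and write $\Omega=\Omega_S$ and $\pi=\pi_S$. Inner products and norms are those of $L^2(\pi)$. The symbol $\sum^*$ denotes a sum divided by $|\Omega|$.

### 4.1 Tower moves

A *cube* over $v\in V$ is a pair $(v,i)$, where the integer $i$ has the opposite parity to $v$. Order the cubes by $(v,i)\le(v',i')$ if $i'-i\ge|v-v'|$. We write ${\downarrow}p$ and ${\uparrow}p$ for the sets of cubes $q\le p$ and $q\ge p$. We identify a height function $h$ with the down-set $\{(v,i):i<h(v)\}$. If $\delta(v)$ is the distance from $v$ to $S$, then $\Omega$ consists of all down-sets between the height functions $-\delta$ and $\delta$.

A *tower* is a non-empty set of cubes $T=\{(v+j\mathbf e,\,i-j):0\le j<|T|\}$, where $\mathbf e$ is one of the four unit vectors. We locate a tower in the grid by the vertices under it. It is an *up-move* at $h\in\Omega$ if $T\cap h=\emptyset$ and $h\cup T\in\Omega$. *Down-moves* are defined symmetrically. Put
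$$\alpha(T)=\begin{cases}2&\text{if }|T|=1\text{ and }T\text{ is not over a corner of }V,\\ 3/2&\text{if }|T|=1\text{ and }T\text{ is over a corner},\\ 1/2&\text{if }|T|\ge2\text{ and }T\text{ lies along a side of }V,\\ 1&\text{otherwise,}\end{cases}$$
and let $c(T)=\alpha(T)/|T|$. Note that $T\subseteq T'$ implies $c(T)\ge c(T')$. Let $L$ be the generator of the chain which makes each up-move or down-move $T$ at rate $c(T)$. This is a variant of the chains in [12,16].

An *arc* is a pair of states $a=(a^-,a^+)$ which differ by an up-move $T(a)$ at $a^-$. We write $|a|$, $\alpha(a)$, $c(a)$ for the corresponding quantities of $T(a)$, and $x(a)$ for the vertex under its top cube. An arc with $|a|=1$ is a *flip*. For $f:\Omega\to\mathbb R$, and a real function $\omega$ on arcs, define
$$\Delta f(a)=f(a^+)-f(a^-),\qquad \nabla f(a)=\frac{\Delta f(a)}{|a|},\qquad \bar f(a)=\frac{f(a^+)+f(a^-)}2,$$
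$$\partial\omega(h)=\sum_{a^-=h}\alpha(a)\omega(a)-\sum_{a^+=h}\alpha(a)\omega(a).$$
Then $L=\partial\nabla$ and $\langle\partial\omega,f\rangle=-\sum^*_a\alpha(a)\omega(a)\Delta f(a)$.

Let $\mathcal E(f)=\sum^*_e\Delta f(e)^2$, where the sum is over flips. An arc with at most $m$ cubes decomposes into a path of at most $m$ flips, and each flip lies on at most $4m^2$ such paths. Hence
$$\sum\nolimits^*_{|a|\le m}\Delta f(a)^2\le4m^3\mathcal E(f).\tag{1}$$

The first lemma is the balance between upward and downward moves. Let $\mathrm{vol}(h)=\frac12\sum_vh(v)$, so that $\nabla\mathrm{vol}=1$.

**Lemma 4.** *Every arc $a$ satisfies $\Delta(L\,\mathrm{vol})(a)\le0$. If $a$ is a flip at a neighbour of a pin, then $\Delta(L\,\mathrm{vol})(a)\le-1$.*

*Proof.* First ignore the pins. A tower with top cube $(v,h(v)+1)$ can be added to $h$ only if at most one neighbour of $v$ is lower than $v$. In that case there is exactly one such tower. Indeed, if $v+\mathbf e$ is the only lower neighbour of $v$, then the only possible lower neighbour of $v+\mathbf e$ is $v+2\mathbf e$, and we continue until we reach a local minimum.

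Let $U_v$ be the value of $\alpha$ on this tower, or 0 if there is none. Define $D_v$ in the same way for removing a tower with bottom cube $(v,h(v)-1)$. We claim that
$$U_v-D_v=\sum_{w\sim v}\kappa_{vw}\big(h(w)-h(v)\big),\tag{2}$$
where $\kappa_{vw}=\frac34$ on edges along the sides of $V$, and $\kappa_{vw}=\frac12$ on all other edges.

By symmetry, suppose that at most half of the neighbours of $v$ are lower. At an interior vertex, both sides equal $2,1,0$ when there are $0,1,2$ lower neighbours. At a vertex of degree 3, both sides equal 2 if no neighbour is lower, 1 if the inward neighbour is lower, and $\frac12$ if a neighbour along the side is lower. At a corner, both sides equal $\frac32$ or 0. This proves (2), and so $\sum_v(U_v-D_v)=0$.

Now restore the pins. The upward move at $v$ is blocked by a pin exactly when $h(v)=\delta(v)$, and the downward move exactly when $h(v)=-\delta(v)$. Therefore
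$$-L\,\mathrm{vol}(h)=\sum_v\Big(U_v\mathbb 1_{h(v)=\delta(v)}-D_v\mathbb 1_{h(v)=-\delta(v)}\Big).\tag{3}$$
For fixed $h(v)$, raising a neighbour cannot decrease $U_v$ or increase $D_v$. So every summand is non-decreasing on $\Omega$. For $v\in S$ the summand is (2), which increases by at least 1 when a neighbour is raised. □

The proof also shows that each state is an endpoint of at most $2n^2$ arcs, two for each vertex.

### 4.2 A second order inequality

Two distinct arcs form a *fork* if they have the same lower state or the same upper state. They are *consecutive* if the upper state of one is the lower state of the other.

Let $T,T'$ be distinct up-moves at $h$. Each contains every cube outside $h$ which lies below one of its own cubes. Hence they are disjoint, or nested, or have just their bottom cube in common. The symmetric statement holds for down-moves.

Accordingly we define four types of *cell*. A cell consists of two upward paths of arcs with the same endpoints, called its *sides*. In the table, a side is given by the towers added along it.

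| Type | Arises from | Sides | Weight $\lambda$ |
|---|---|---|---|
| square | disjoint up-moves $T,T'$ | $(T,T')$ and $(T',T)$ | $c(T)c(T')$ |
| triangle | up-moves $T\subsetneq T'$ | $(T,T'\setminus T)$ and $(T')$ | $c(T)c(T'\setminus T)$ |
| up-hook | other up-moves $T,T'$ | $(T,T'\setminus T)$ and $(T',T\setminus T')$ | $c(T)c(T')$ |
| down-hook | down-moves $T,T'$, neither disjoint nor nested | $(T'\setminus T,T)$ and $(T\setminus T',T')$ | $c(T)c(T')$ |

For a cell $Z$, let $\operatorname{curl}_Z\omega$ be the difference between the sums of $|a|\,\omega(a)$ over its two sides. This vanishes when $\omega=\nabla u$. Define
$$Q(\omega)=\|\partial\omega\|^2+\sum\nolimits^*_Z\lambda(Z)(\operatorname{curl}_Z\omega)^2 .$$
Jost and Münch [15] relate such forms to couplings by choosing cell weights for one edge at a time. Here a single choice works for all arcs.

**Lemma 5.** *There are numbers $k(a,b)\ge0$ such that, for every $\omega$,*
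$$Q(\omega)=\sum\nolimits^*_{\{a,b\}}k(a,b)\big(\omega(a)-\omega(b)\big)^2+\sum\nolimits^*_ak(a)\,\omega(a)^2,\tag{4}$$
*where $k(a)=-\alpha(a)\Delta(L\,\mathrm{vol})(a)\ge0$. If $k(a,b)\ne0$, then $a$ and $b$ share an endpoint or a cell, and their towers are within distance 2 of each other.*

*Proof.* Let $-k(a,b)$ be the off-diagonal entries of the matrix of $|\Omega|Q$, and let $k(a)$ be its row sums. Then (4) holds. The constant function 1 has zero curl and $\partial1=L\,\mathrm{vol}$, which gives the stated value of $k(a)$. Expanding the squares,
$$\frac{k(a,b)}{|a||b|}=c(a)c(b)\big(\mathbb 1_{\text{consecutive}}-\mathbb 1_{\text{fork}}\big)+\sum_{\substack{Z:\ a,b\text{ on}\\ \text{different sides}}}\lambda(Z)-\sum_{\substack{Z:\ a,b\text{ on}\\ \text{the same side}}}\lambda(Z).\tag{5}$$

Every fork lies on different sides of some cell of weight at least $c(a)c(b)$. This is read from the table, using the monotonicity of $c$ for triangles. Forks of disjoint or nested down-moves occur at the top of a square or a triangle.

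Two arcs on the same side of a cell $Z$ are consecutive, and $\lambda(Z)\le c(a)c(b)$, using the monotonicity of $c$ for hooks. It remains to check that $Z$ is unique. Let $T_1,T_2$ be their towers, in order. The numbers of minimal and maximal cubes of $T_1\cup T_2$ are $(2,2)$, $(1,1)$, $(1,2)$ and $(2,1)$ for the four types, so the type is determined. The other side is then, respectively,
$$(T_2,T_1),\qquad(T_1\cup T_2),\qquad(T_2\cup\{p\},\,T_1\setminus\{p\}),\qquad(T_2\setminus\{q\},\,T_1\cup\{q\}),$$
where $p$ is the least cube and $q$ the greatest. Hence $k(a,b)\ge0$.

Finally, suppose that the towers are more than distance 2 apart. Then $a,b$ share no triangle or hook. If they share an endpoint or a square, they are adjacent in exactly one square, and the two terms in (5) cancel. □

Call two flips $e,e'$ *parallel* if they add the same cube and their lower states differ by one cube. Call them *linked* if $e^+=e'^-$ and the cube of $e'$ covers the cube of $e$. Define
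$$\mathcal H(u)=\sum\nolimits^*_{\{e,e'\}\text{ parallel or linked}}\big(\Delta u(e)-\Delta u(e')\big)^2+\sum\nolimits^*_{e\text{ at a neighbour of a pin}}\Delta u(e)^2 .$$

**Corollary 6.** *Let $f$ have mean zero and $\|f\|_\infty\le1$. There is a solution of $-Lu=f$ with $\|u\|_\infty\le n^C$, and it satisfies $\mathcal H(u)\le\|f\|^2$.*

*Proof.* Polarising (4) between $\nabla u$ and the indicator of an arc $a$ gives, for every $u$,
$$\alpha(a)|a|\,\nabla Lu(a)=\sum_bk(a,b)\big(\nabla u(b)-\nabla u(a)\big)-k(a)\nabla u(a).$$
The sum of the coefficients $k(a,b)$ and $k(a)$ is polynomially bounded. So, for some $\eta=n^{-C}$, the matrix $P=I+\eta L$ is stochastic and $\max|\nabla Pu|\le\max|\nabla u|$.

Now $\max|\nabla u|$ is the Lipschitz constant of $u$ on the graph of flips, which has diameter at most $2n^3$. By Kantorovich duality, $P$ has a path coupling with $\beta\le1$ on this graph. By Theorem 1, a matrix $P_*=I+\eta'L$, with $\eta'\le\eta$, has polynomial mixing time. Then $u=\eta'\sum_{t\ge0}P_*^tf$ is the required solution.

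We have $\|f\|^2=Q(\nabla u)$, so it suffices to find the terms of $\mathcal H(u)$ in (4). Parallel flips lie in a square, so $k(e,e')\ge1$. A flip next to a pin has $k(e)\ge1$, by Lemma 4. Linked flips $e,e'$ form a triangle with an arc $b$ of two cubes, and $\nabla u(b)$ is the mean of $\Delta u(e)$ and $\Delta u(e')$. By (5),
$$k(e,b)\ge2c(e)\big(c(e')-c(b)\big)\ge3,$$
and likewise $k(e',b)\ge3$. These two pairs contribute at least $(\Delta u(e)-\Delta u(e'))^2$. □

### 4.3 Good states

A rectangle of vertices is *frozen* in $h$ if $|h(z)-h(z')|=|z-z'|$ for two opposite corners $z,z'$. We allow rectangles of width one. A state is *good* if all its frozen rectangles have at most $m$ vertices, and *bad* otherwise. An arc with a good endpoint has at most $m$ cubes.

**Lemma 7.** *We have $\pi(\mathrm{bad})\le4n^52^{-m/16}$. Also $\pi(h(x)=0)\ge1/(2n)$ for every even vertex $x$.*

*Proof.* We use reflections, a standard tool for random height functions (compare [3,9]). Given a vertex $z'$ and an integer $i$, let $\theta_i$ replace $h$ by $2i-h$ on the component of $\{h\ne i\}$ containing $z'$, if there is one. This is an involution on height functions.

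For even $t\ge0$ and $z'=x$, the map $\theta_{t+1}$ sends $\{h(x)=t+2\}$ into $\{h(x)=t\}$ and moves no pin. Together with the symmetry $h\mapsto-h$, this shows that 0 is the most likely of the fewer than $2n$ values of $h(x)$.

Suppose that $h$ is bad, and split a large frozen rectangle at a central vertex $z$. Replacing $h$ by $-h$ if necessary, we obtain an $a\times b$ rectangle $R$ with opposite corners $z,z'$ and $ab\ge m/4$, on which $h(v)=t+|v-z|$ for some $t\ge0$. There are at most $4n^5$ choices of sign, $z$, $z'$ and $t$. Fix one, and call this event $E$. It suffices to show that $\pi(E)\le2^{-ab/4}$.

Let $s=a+b-2$. For a walk $w_0=t,w_1,\dots,w_s$ with steps $\pm1$, let $E_w$ be the event that $h(v)=w_{|v-z|}$ on $R$. Given $h\in E$, go through $j=0,\dots,s-1$, and apply $\theta_{w_j}$ whenever the step $w_{j+1}-w_j$ differs from the previous step. The step before the first is taken to be $+1$.

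The set reflected at stage $j$ is the component containing $z'$ of $\{h>t+j\}$ in the original function. This holds because that component and its neighbours lie inside all the sets reflected earlier. It contains no pin, and it meets $R$ in $\{v:|v-z|>j\}$. We have therefore mapped $E$ injectively into $E_w$.

The events $E_w$ are disjoint, so $\pi(E)\le2^{-s}$. This suffices if $a=1$ or $b=1$. Otherwise take $w$ to alternate between $t$ and $t+1$. If $E$ is non-empty, no interior vertex of $R$ is a pin. On $E_w$ the interior vertices of either parity can be flipped independently, so $\pi(E)\le\pi(E_w)\le2^{-(a-2)(b-2)/2}$. Since $ab=(a-2)(b-2)+2s$, one of our two bounds is at most $2^{-ab/4}$. □

From now on we write $X\lesssim Y$ to mean
$$X\le\exp\big(C\sqrt{m\log m}\,\big)\big(Y+n^C\pi(\mathrm{bad})\big).$$
This absorbs powers of $m$ and of $\log n$. All the summands below are polynomially bounded in $n$, and each state takes part in polynomially many of them. So, in proving $X\lesssim Y$, we may discard the terms of $X$ which involve a bad state.

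### 4.4 Decomposing the gradient by scale

Fix $f$ and $u$ as in Corollary 6. We wish to regard the gradient of $u$ at a state $h$ as a function on $V$. A given vertex need not be flippable in $h$, so we use a nearby state in which it is.

For $x\notin S$, define a cube $p_x(h)$ and a flip $e_x(h)$ of that cube as follows.

- If $h(x)\le0$, then $p_x(h)=(x,h(x)+1)$, and $e_x(h)$ has upper state $h\cup{\downarrow}p_x(h)$.
- If $h(x)\ge1$, then $p_x(h)=(x,h(x)-1)$, and $e_x(h)$ has lower state $h\setminus{\uparrow}p_x(h)$.

These states lie in $\Omega$, because $\delta(x)\ge1$. Put $\gamma_x(h)=\Delta u(e_x(h))$, and put $\gamma_x=0$ for $x\in S$. Note that every flip at $x$ equals $e_x(h)$ for one of its two endpoints $h$.

**Lemma 8.** $\displaystyle\sum_{x\sim y}\|\gamma_x-\gamma_y\|^2+\sum_x\mathcal E(\gamma_x)\lesssim\|f\|^2.$

*Proof.* We bound both sums by $\mathcal H(u)$. A *staircase* about $x$ is a set of vertices which, with each $v$, contains the rectangle spanned by $x$ and $v$.

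If $h(x)\le0$, then ${\downarrow}p_x(h)\setminus h$ has exactly one cube over each vertex of the staircase $\{v:h(v)=h(x)-|v-x|\}$, and no others. The symmetric statement holds for $h\cap{\uparrow}p_x(h)$ when $h(x)\ge1$. The rectangles of these staircases are frozen. So, if $h$ is good, they have at most $s=4m(1+\log m)$ vertices. A staircase is determined by four Young diagrams, and an integer $j$ has $e^{O(\sqrt j)}$ partitions. Hence the number of staircases about $x$ with at most $s$ vertices is
$$N_s\le\exp\big(C\sqrt{m\log m}\,\big).$$

Consider the first sum, and let $h$ be good. If $y\in S$, then $\gamma_x(h)^2$ is a term of $\mathcal H(u)$. It arises from at most $N_s$ good states, since $e_x(h)$ and a staircase determine $h$.

Now let $x,y\notin S$, with $h(y)=h(x)+1$. In each of the cases $h(y)\le0$, $h(x)\ge1$ and $h(x)=0$, one of $p_x(h),p_y(h)$ covers the other. Call the lower cube $p$ and the upper cube $q$. Both $e_x(h)$ and $e_y(h)$ have their endpoints in the interval
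$$I=[\,h\setminus{\uparrow}p,\ h\cup{\downarrow}q\,]\subseteq\Omega.$$
Each of $h\cap{\uparrow}p$ and ${\downarrow}q\setminus h$ is either empty or one of the sets described above.

From the state $(h\cup{\downarrow}q)\setminus{\uparrow}p$ we can add $p$ and then $q$. This gives a linked pair of flips in $I$. Moreover, any two flips of the same cube in $I$ are joined by at most $2s$ parallel pairs in $I$: move the lower state of one down to the intersection of the two lower states, and then up to the other. Thus $e_x(h)$ is joined to $e_y(h)$ by at most $4s+1$ parallel or linked pairs in $I$. By Cauchy–Schwarz, $(\gamma_x(h)-\gamma_y(h))^2$ is at most $4s+1$ times the sum of the corresponding terms of $\mathcal H(u)$.

We must count how often one flip $e$ is used. Its cube lies over $x$ or $y$, which leaves $O(1)$ choices for these vertices. The set $e^-\setminus h$ is down-closed in ${\downarrow}q\setminus h$, so it has one cube over each vertex of a difference of two staircases. The same holds for $h\setminus e^-$. These four staircases and $e$ determine $h$. So $e$ is used $O(N_s^4)$ times, which bounds the first sum.

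For the second sum, let $(h,h')$ be a flip with $h$ good. Suppose first that it is not at $x$. Then $p_x(h)=p_x(h')$, and $e_x(h),e_x(h')$ are equal or parallel. If they are parallel, they determine $x$ and the cube $h'\setminus h$, and together with a staircase they determine $h$. So these terms total $\lesssim\mathcal H(u)$.

If the flip is at $x$, fix a neighbour $y$ of $x$ and write
$$\gamma_x(h')-\gamma_x(h)=(\gamma_x-\gamma_y)(h')+\big(\gamma_y(h')-\gamma_y(h)\big)+(\gamma_y-\gamma_x)(h).$$
Each state belongs to at most one flip at $x$, so the bounds already proved apply. □

We next expand $\gamma$ in tent functions, in the manner of multilevel finite element methods [26]. For $r\le n$ a power of two and $z\in r\mathbb Z^2$, let
$$\varphi_{r,z}(v)=\big(1-|v_1-z_1|/r\big)^+\big(1-|v_2-z_2|/r\big)^+.$$
We call $B=(r,z)$ a *block*, of size $r_B=r$ and centre $z$, if $\varphi_B$ is not identically zero on $V$. Let $\hat B=\{v\in V:\|v-z\|_\infty\le3r\}$. This is a rectangle with between $r$ and $6r+1$ vertices on each side. The block is *free* if $\hat B$ contains no pin. Blocks of the largest size have $\hat B=V$, and so are not free.

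**Lemma 9.** *Every $g:V\to\mathbb R$ which vanishes on $S$ can be written as $g=\rho+\sum_{B\text{ free}}A_B\varphi_B$, where $\rho$ and the numbers $A_B$ depend linearly on $g$, and*
$$\sum_x\rho_x^2+\sum_BA_B^2\le C\log^2n\sum_{x\sim y}(g_x-g_y)^2,\qquad\sum_Br_B^2A_B^2\le C\log n\sum_xg_x^2 .$$

*Proof.* Let $\mu_B$ be the mean of $g$ on $\hat B$ if $B$ is free, and 0 otherwise. For $B=(r,z)$ not of the largest size, put
$$A_B=\mu_B-\sum_{B'\text{ of size }2r}\varphi_{B'}(z)\mu_{B'}.$$
The weights $\varphi_{B'}(z)$ sum to 1. At most four are non-zero, and for these $\hat B'\supseteq\hat B$. In particular, $A_B=0$ unless $B$ is free.

Since $\varphi_{B'}=\sum_{z\in r\mathbb Z^2}\varphi_{B'}(z)\varphi_{r,z}$, the sum $\sum_BA_B\varphi_B(x)$ telescopes over the sizes to $\mu_{(1,x)}$. We therefore take $\rho_x=g_x-\mu_{(1,x)}$.

Each $\mu_B$ lies between the extreme values of $g$ on $\hat B$, even when $B$ is not free. So $|A_B|$ is at most the oscillation of $g$ on one of the rectangles $\hat B'$, and $|\rho_x|$ is at most its oscillation on the rectangle of the block $(1,x)$. Effective resistances in these rectangles are $O(\log n)$, since their aspect ratios are bounded. Thus the squared oscillation is at most $C\log n$ times the sum of $(g_x-g_y)^2$ over the edges of the rectangle.

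Each vertex lies in $O(1)$ rectangles of each size, which gives the first inequality. The second follows in the same way from $r_B^2\mu_B^2\le\sum_{x\in\hat B}g_x^2$. □

Apply this to $g_x=\gamma_x(h)$, so that $\rho_x$ and $A_B$ become functions on $\Omega$. We use the first inequality at each state, and the second for the increment of $\gamma$ along each flip. By Lemma 8,
$$\sum_x\|\rho_x\|^2+\sum_{B\text{ free}}\Big(\|A_B\|^2+r_B^2\,\mathcal E(A_B)\Big)\lesssim\|f\|^2.\tag{6}$$

### 4.5 Block moves

Let $B=(r,z)$ be free. For an arc $a$, put $\varphi_B(a)=\varphi_B(x(a))$ if $|a|\le m$, and $\varphi_B(a)=0$ otherwise. Let $w(a)=\alpha(a)\varphi_B(a)$ and $J=\partial\varphi_B$. Thus $J(h)$ is the total weight $w$ of the up-moves at $h$, less that of the down-moves.

The *block move* $P_B$ is performed as follows.

(i) Choose a direction $\sigma\in\{+1,-1\}$ uniformly at random.

(ii) Run the following process for an independent exponential time of mean 1. When $\sigma=+1$, make each up-move $a$ at rate $w(a)$. When $\sigma=-1$, make each down-move $a$ at rate $w(a)$. Reverse $\sigma$ at rate $(-\sigma J(h))^+$.

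(iii) Discard $\sigma$.

Let $G$ be the generator in (ii). The total rate of leaving $(h,\sigma)$ is the larger of the total up-weight and the total down-weight, whichever the direction. It follows that
$$G\big((h,\sigma),(h',\sigma')\big)=G\big((h',-\sigma'),(h,-\sigma)\big)\tag{7}$$
for all pairs, including the diagonal. So $G$ preserves the uniform distribution on $\Omega\times\{\pm1\}$, and the matrix
$$P_B(h,h')=\tfrac12\sum_{\sigma,\sigma'}(I-G)^{-1}\big((h,\sigma),(h',\sigma')\big)$$
is symmetric. Write $\mathcal E_B(f)=\langle f,(I-P_B)f\rangle$.

The *site move* at $x\notin S$ flips $x$ if it is a local extremum, and otherwise does nothing. **The chain $\mathcal M_{S,m}$ performs each site move, and the block move of each free block, at rate 1.** It is reversible, with Dirichlet form
$$\mathcal E_{\mathcal M}(f)=\mathcal E(f)+\sum_{B\text{ free}}\mathcal E_B(f).$$

In the next two lemmas, $A:\Omega\to\mathbb R$ is bounded by a fixed power of $n$, and $\omega(a)=\varphi_B(a)\bar A(a)$.

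**Lemma 10.** $\|\partial\omega\|^2\lesssim\|A\|^2+r^2\mathcal E(A)$.

*Proof.* We have $\|\partial\omega\|^2\le Q(\omega)$. In (4), keep only the terms whose arcs have good endpoints. These arcs, and all arcs meeting them, have at most $m$ cubes. Call an arc *relevant* if it has at most $m$ cubes and lies within $\ell^\infty$ distance $r+4m$ of $z$. By Lemma 5, the arcs in every non-zero term are relevant. Each state meets $O(r^2m^2)$ relevant arcs.

Consider first the terms $k(a)\omega(a)^2$. By (3), $k(a)=O(m)$. Also $k(a)=0$ unless, in $a^-$ or $a^+$, some tower blocked by a pin starts within distance 1 of $T(a)$. In a good state this puts a pin within distance $2m$ of $x(a)$. Since $B$ is free, that is impossible when $r\ge m$ and $\varphi_B(a)\ne0$. When $r<m$, each state meets only $O(m^4)$ relevant arcs. In either case these terms total at most $m^C\|A\|^2$.

Now consider pairs with $k(a,b)\neq0$. If $T(a)=T(b)$, the arcs are opposite in a unique square, and $k(a,b)=O(m^2)$. If $T(a)\ne T(b)$, then $b$, and any cell containing both arcs, is reached from $a$ by at most three moves within distance $O(m)$ of $T(a)$. So each arc belongs to at most $m^C$ pairs of this second kind, and each such pair has $k(a,b)\le m^C$. Write
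$$\omega(a)-\omega(b)=\big(\varphi_B(a)-\varphi_B(b)\big)\bar A(a)+\varphi_B(b)\big(\bar A(a)-\bar A(b)\big).$$

The first term vanishes when $T(a)=T(b)$. Otherwise $|\varphi_B(a)-\varphi_B(b)|=O(m/r)$. The resulting factor $r^{-2}$ cancels the factor $r^2$ in the number of relevant arcs, so the total contribution is at most $m^C\|A\|^2$.

In the second term, $|\bar A(a)-\bar A(b)|$ is at most the mean of $|\Delta A|$ over two arcs. These are $a$ and $b$ if they share an endpoint, and otherwise the other two arcs of a common cell. A given arc $a'$ is used in this way by at most $m^Cr^2$ pairs. Indeed, there are $O(r^2m^2)$ choices for a relevant arc $a$ meeting $a'$, and then at most $m^C$ choices for $b$. (When $T(a)=T(b)$, the square is determined by $a$ and $a'$.) By (1), the total contribution is at most $m^Cr^2\mathcal E(A)$. □

**Lemma 11.** *There is a number $\Gamma\lesssim\|A\|^2+r^2\mathcal E(A)$ such that $\langle\partial\omega,f\rangle^2\le\Gamma\,\mathcal E_B(f)$.*

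*Proof.* Work on $\Omega\times\{\pm1\}$ with the uniform distribution. Let $G_s$ and $G_a$ be the symmetric and antisymmetric parts of $G$, and let $\mathcal D(F)=\langle F,-G_sF\rangle\ge0$. Put $F=(I-G)^{-1}f$. Then $GF=F-f$, and
$$\mathcal E_B(f)=\langle f,f-F\rangle=\|f-F\|^2+\mathcal D(F).$$
Put $\psi(h,\sigma)=\sigma A(h)$. Using (7) to compute the adjoint of $G$, we find, for both values of $\sigma$,
$$G_a\psi(h,\sigma)=J(h)A(h)+\tfrac12\sum_{a\text{ meeting }h}w(a)\Delta A(a)=\partial\omega(h).\tag{8}$$
Hence $\langle\partial\omega,F\rangle=-\langle\psi,G_aF\rangle=\langle\psi,f-F\rangle+\langle\psi,G_sF\rangle$, and so
$$\langle\partial\omega,f\rangle=\langle\partial\omega+\psi,\,f-F\rangle+\langle\psi,G_sF\rangle.$$
The functions $\partial\omega$ and $\psi$ are orthogonal. By Cauchy–Schwarz, the required inequality holds with $\Gamma=\|\partial\omega\|^2+\|A\|^2+\mathcal D(\psi)$, where
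$$\mathcal D(\psi)=\tfrac12\sum\nolimits^*_aw(a)\Delta A(a)^2+\langle|J|,A^2\rangle .$$
The first term here is at most $Cm^3\mathcal E(A)$, by (1). The second is at most $\|A\|^2+\|JA\|^2$. The sum in (8) has $O(r^2m^2)$ non-zero terms, so $\|JA\|^2\le2\|\partial\omega\|^2+m^Cr^2\mathcal E(A)$. Lemma 10 now bounds $\Gamma$. □

### 4.6 Proof of Theorem 3

For (i), note that a block move reads and changes only heights within $\ell^\infty$ distance $r+m$ of its centre. Each vertex accounts for at most two moves, as in Lemma 4, and those with at most $m$ cubes are found in time $O(m)$. We keep the up-rates and down-rates in binary trees of partial sums. A jump alters $O(m^2)$ rates, and so costs $O(m^3)$ operations.

The expected number of jumps is $O(r^2m^2)$, so a block move costs $O(r^2m^5)$ operations in expectation. There are $O(n^2/r^2)$ blocks of size $r$, and $O(\log n)$ sizes. This proves (i).

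For (ii), let $f,u,A_B,\rho_x$ be as in Section 4.4. Put $\omega_B=\varphi_B\bar A_B$ and $\zeta=\nabla u-\sum_B\omega_B$. Then
$$\|f\|^2=-\langle\partial\nabla u,f\rangle=\sum\nolimits^*_a\alpha(a)\zeta(a)\Delta f(a)-\sum_B\langle\partial\omega_B,f\rangle.\tag{9}$$

Let $a$ be an arc with $|a|\le m$, and let $x=x(a)$. Then
$$\zeta(a)=\nabla u(a)-\bar\gamma_x(a)+\bar\rho_x(a).$$
Here $\nabla u(a)$ is the mean of $\Delta u$ over the flips which make up $a$. Each of these values equals $\gamma_y(h)$, for a vertex $y$ under $T(a)$ and a state $h$ on that path of flips. Therefore
$$|\zeta(a)|\le|\bar\rho_x(a)|+2\sum_{e,y}|\Delta\gamma_y(e)|+\sum_{y\sim y'}|\gamma_y(a^-)-\gamma_{y'}(a^-)|,$$
where $e$ runs over the flips of $a$, and $y,y'$ over the vertices under $T(a)$. There are $O(m^2)$ terms, and each occurs for $O(m^2)$ arcs. Arcs with $|a|>m$ have bad endpoints. Thus Lemma 8 and (6) give $\sum^*_a\zeta(a)^2\lesssim\|f\|^2$. Similarly, (1) gives $\sum^*_a\Delta f(a)^2\lesssim\mathcal E(f)$.

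Apply Lemma 11 to each $\omega_B$, and then apply Cauchy–Schwarz to (9). By (6), we obtain $\|f\|^4\le XY$, with $X\lesssim\|f\|^2$ and $Y\lesssim\mathcal E_{\mathcal M}(f)$. That is,
$$\|f\|^4\le\Lambda\big(\|f\|^2+\xi\big)\big(\mathcal E_{\mathcal M}(f)+\xi\big),$$
where $\Lambda=\exp(C\sqrt{m\log m})$ and $\xi=n^C\pi(\mathrm{bad})$. Considering separately the cases $\|f\|^2\ge\xi$ and $\|f\|^2<\xi$, we conclude that
$$\|f\|^2\le2\Lambda\big(\mathcal E_{\mathcal M}(f)+\xi\big)$$
for every $f$ of mean zero with $\|f\|_\infty\le1$.

Both of these conditions are preserved by $H_t$. Hence
$$\frac{d}{dt}\|H_tf\|^2=-2\mathcal E_{\mathcal M}(H_tf)\le-\frac{\|H_tf\|^2}{\Lambda}+2\xi,$$
and so $\|H_tf\|^2\le e^{-t/\Lambda}\|f\|^2+2\Lambda\xi$. By Lemma 7, $\Lambda\xi\le n^Ce^{-m/30}$, since $(\log 2)/16>1/30$. Centring and rescaling a general $f$ gives (ii). □

### 4.7 Application: a lower bound for single-site chains

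Lemma 10 also gives the lower bound quoted in the introduction.

**Corollary 12.** *Consider a Markov chain on the proper 3-colourings of the $n\times n$ grid which is reversible for the uniform distribution and recolours at most one vertex per step. Its relaxation time is at least $n^{4-o(1)}$.*

*Proof.* Let $S=\{(0,0)\}$, and let $m$ be a large multiple of $\log n$. For large $n$, choose free blocks $B,B'$ of the same size $r=\Theta(n)$, whose tents are supported inside $V$ and are more than distance $m$ apart. Let
$$\Phi(h)=\tfrac12\sum_v\big(\varphi_B(v)-\varphi_{B'}(v)\big)h(v).$$
This is unchanged when a constant is added to $h$, so it is a function of the colouring. Recolouring one vertex changes it by at most 1.

Lemma 10, with $A=1$, gives $\|J\|=n^{o(1)}$ for $J=\partial\varphi_B$. In a good state, every vertex is within distance $2m$ of a local minimum: descend horizontally for as long as possible, and then vertically. Hence
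$$-\langle J,\Phi\rangle=\sum\nolimits^*_aw(a)\Delta\Phi(a)\ge\sum\nolimits^*_{\text{flips }e}\varphi_B(e)^2\ge n^{2-o(1)}.$$
Since $J$ has mean zero, $\operatorname{Var}(\Phi)\ge n^{4-o(1)}$. The Dirichlet form of the given chain at $\Phi$ is at most $\frac12$, and the result follows. □

## 5 Sampling without a warm start

When every even vertex is a pin, sampling is trivial, since the odd heights are independent and uniform on $\{\pm1\}$. Removing one pin gives a warm start for the new distribution, by Lemma 7. We cannot afford to run the whole chain after every removal. However, while the pins are dense there are no large free blocks, and it is enough to run the chain near the pin just removed.

To make this precise, regard a site move as having size 1 and centre at its vertex. Define the *support* of a move of size $r$ to be the $\ell^\infty$ ball of radius $r+m$ about its centre. All distances in this section are in $\ell^\infty$. Put $M=100m$ and $\tau=1/(100e^2M^4)$.

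**Lemma 13.** *Suppose that every free block has size at most $d$, where $d\ge1$. Let $x\in V$, $t>0$ and $R=dM^3(\lceil t/\tau\rceil+1)$. Let $\mathcal M^{\mathrm{loc}}$ be obtained from $\mathcal M_{S,m}$ by omitting all moves centred more than distance $R$ from $x$. From any common initial state, the two chains can be coupled so that they agree at $x$ at time $t$, except with probability $Cn^2e^{-m}\lceil t/\tau\rceil$.*

*Proof.* Consider the moves of $\mathcal M_{S,m}$ which occur in a time interval of length $\tau$. Group them into clusters by joining moves whose supports intersect. We first show that, except with probability $Cn^2e^{-m}$, every cluster has diameter at most $dM^3$.

For $j\ge1$, say that a move is in *band* $j$ if its size satisfies $M^{j-1}\le r<M^j$. Its support then has diameter at most $3M^j$. Call two moves in band $j$ *near* if their supports are within distance $M^{j+1}$. Each move is near at most $\Delta_0=100M^4$ others. So it lies in at most $(e\Delta_0)^m$ sets of $m$ moves which are connected under this relation.

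There are $O(n^2)$ moves in all. Hence the probability that all the moves of some such set occur is at most $Cn^2(e\Delta_0\tau)^m=Cn^2e^{-m}$.

Suppose that this does not happen. We show by induction that the clusters formed by bands $1,\dots,j$ have diameter at most $M^{j+2}$. The case $j=0$ is vacuous. By the inductive hypothesis, the band $j$ moves of a cluster are connected under nearness, so there are fewer than $m$ of them. The diameter is therefore at most
$$3mM^j+(m+1)M^{j+1}\le M^{j+2}.$$
The highest non-empty band has $M^{j-1}\le d$, which proves the claim.

Now couple the chains using the same clocks, and the same random choices whenever they agree on the support of a move which both perform. Consider the set of vertices which are disagreements or lie in the support of an omitted move. Initially its distance from $x$ is at least $R-d-m$. During one interval, new disagreements arise only in clusters which meet this set. So, unless the claim fails, the distance falls by at most $dM^3$ in each interval, and it is still positive at time $t$. □

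*Proof of Theorem 2.* Let $m=\lceil C_0\log(n/\varepsilon)\rceil$ for a large constant $C_0$, and let $t=m\Lambda$, with $\Lambda$ as in Theorem 3. Let $d_*$ be the least power of two which is at least $n$. Define
$$S_1=\{\text{even vertices}\},\qquad S_d=S\cup(V\cap d\mathbb Z^2)\quad(d=2,4,\dots,d_*),\qquad S_{2d_*}=S.$$
The algorithm is as follows.

(i) Sample exactly from $\pi_{S_1}$.

(ii) For $d=1,2,4,\dots,d_*$, remove the pins of $S_d\setminus S_{2d}$ one at a time. After removing $x$, let $S'$ be the set of remaining pins. Run the chain $\mathcal M^{\mathrm{loc}}$ of Lemma 13, for the pins $S'$ and the parameters $x,d,t$, for time $t$.

In stage $d$, every free block has size at most $d$. For $d<d_*$ this holds because $S'$ contains $V\cap2d\mathbb Z^2$, and for $d=d_*$ because $d_*\ge n$. So Lemma 13 applies.

Suppose that, just before $x$ is removed, the state has distribution exactly $\pi_{S'\cup\{x\}}$. Its density with respect to $\pi_{S'}$ is
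$$f(h)=\frac{\mathbb 1_{h(x)=0}}{\pi_{S'}(h(x)=0)},$$
and $\|f\|_\infty\le2n$ by Lemma 7. The local chain is reversible, so the density after the run is $H^{\mathrm{loc}}_tf$, where $H^{\mathrm{loc}}_t$ is its semigroup. Since $f$ depends only on $h(x)$, Lemma 13 and Theorem 3 give
$$\|H_t^{\mathrm{loc}}f-1\|\le\|H_t^{\mathrm{loc}}f-H_tf\|_\infty+\|H_tf-1\|\le n^Ce^{-m/60}.$$
This is at most $\varepsilon/n^2$ if $C_0$ is large enough. There are at most $n^2$ removals, and applying a Markov kernel cannot increase total variation distance. Hence the output is within $\varepsilon$ of $\pi_S$.

It remains to bound the running time. We maintain the number of pins in each $\hat B$, at a cost of $O(\log n)$ per removal. As in the proof of Theorem 3(i), one local run in stage $d$ costs
$$O(R^2m^6t)\le d^2\exp\big(C\sqrt{m\log m}\,\big)$$
operations in expectation. Stage $d$ has $O(n^2/d^2)$ removals, and there are $O(\log n)$ stages. The total is at most $n^2\exp(C\sqrt{m\log m})$, as required. □

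**Remark 14.** The only loss which is not polylogarithmic comes from counting staircases in Lemma 8. We have not tried to optimise the other factors. The assumption that all pins have the same height is used in Lemma 7, so the proof does not cover tilted boundary conditions, such as those of alternating sign matrices.
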